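# SPARSE RECOVERY AND NON-STATIONARY BLIND DEMODULATION AT THE IDENTIFIABILITY LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a signal composed of $J$ out of $M$ atoms of a Gaussian dictionary, where each atom is modulated by its own unknown waveform from a known $K$-dimensional subspace. Xie, Wakin and Tang proved that $\ell_{2,1}$ norm minimization recovers it from $N\gtrsim\mu_{max}^2KJ\log^2N\log M$ noiseless samples. We give a randomized polynomial-time decoder that needs only $(1+\epsilon)KJ+O_\epsilon((K+J\log M)\log N)$ samples. This holds for the DFT subspace and for every subspace in general position with polynomial bit complexity. The waveforms are arbitrary, no coherence parameter appears, and the leading constant is optimal. For other subspaces, we match the exact identifiability condition up to the factor $1+\epsilon$ and similar additive terms. We also show that $\ell_{2,1}$ norm minimization cannot attain this rate.

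*Index Terms*— Sparse recovery, blind demodulation, sample complexity, adaptive reweighting, generalized Hamming weights

## 1. INTRODUCTION

### 1.1. Motivation

When calibration errors or point spread functions vary from source to source, a system observes

$$\boldsymbol y=\sum_{j=1}^Mc_j\mathbf D_j\boldsymbol a_j\in\mathbb C^N,\qquad \mathbf D_j=\mathrm{diag}(\mathbf B\boldsymbol h_j).\tag{1.1}$$

The dictionary $\mathbf A=[\boldsymbol a_1\cdots\boldsymbol a_M]\in\mathbb R^{N\times M}$, with $N<M$, has independent standard normal entries. Both $\mathbf A$ and the rank-$K$ matrix $\mathbf B\in\mathbb C^{N\times K}$ are known, and at most $J$ of the $c_j$ are non-zero. The task is to find the matrix $\mathbf X_0$ with columns $\boldsymbol x_j=c_j\boldsymbol h_j$.

The main theorem of Xie, Wakin and Tang [1, Theorem 3.1], proved in [2], assumes $\mathbf B^H\mathbf B=\mathbf I$. It states that minimizing $\sum_j\|\boldsymbol x_j\|_2$ subject to (1.1) returns $\mathbf X_0$ with probability $1-O(N^{1-\alpha})$ if

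$$N\ge C_\alpha\mu_{max}^2KJ\,(\log(M-J)+\log N)\log^2N,\tag{1.2}$$

where $\mu_{max}=\sqrt N\max_{n,k}|\mathbf B_{nk}|$. The signal has only $KJ$ degrees of freedom. We ask whether an efficient decoder can dispense with the coherence, the logarithms and the constant that multiply this number.

### 1.2. Contributions and Related Work

We remove all three for subspaces in general position. The bound becomes $(1+o(1))KJ$ once $J\gg\log N$ and $K\gg\log M\log N$. It follows from a theorem for arbitrary subspaces, which also shows that $N\gtrsim\mu_{max}^2KJ\log M$ suffices without general position. Our decoder differs from that of [1], and we prove that a different decoder is necessary.

Earlier guarantees for this measurement model multiply $KJ$ by coherence and logarithmic factors. Ling and Strohmer [3] analyze $\ell_1$ minimization for a common modulation. Flinth [4] analyzes $\ell_{2,1}$ minimization with a complex Gaussian dictionary and rows of $\mathbf B$ of comparable norm. He requires order $\mu_{max}^2KJ\log(1+\mu_{max}^2KJ)\log(MK/\delta)$ samples for failure probability $\delta$. The group lasso analysis in [5] requires order $\mu_{max}^2KJ(\log(M-J)+\log^2N)$. The counting bound has been approached in related settings, namely for long blocks under a fully Gaussian matrix [6] and for jointly sparse signals with random coefficients [7].

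Our outer loop is a block matching pursuit [8], and we handle incorrect atoms by the argument of Tropp and Gilbert [9]. The new ingredient is an inner loop that learns weights for the samples. Learning such weights is the subject of heteroscedastic regression; see [10] for random covariates. Our loop borrows leverage control from [11], row selection by averaging from [12], the trace-exponential potential from [13], and the use of added noise against overfitting from [14].

Section 2 determines when the model is identifiable and defines the decoder. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Let $\boldsymbol b_n^H$ be the $n$-th row of $\mathbf B$, and let $T$ index the non-zero columns of $\mathbf X_0$. For $S\subseteq[M]$, put $\mathbf\Phi_S=[\mathrm{diag}(\boldsymbol a_j)\mathbf B]_{j\in S}$, and let $\mathbf A_S$ and $\mathbf X_S$ be the corresponding column submatrices of $\mathbf A$ and $\mathbf X_0$. Then $\boldsymbol y=\mathbf\Phi_T\mathrm{vec}(\mathbf X_T)$. The submatrix of $\mathbf H$ on rows $F$ is denoted by $\mathbf H[F]$.

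We describe the subspace by its generalized Hamming weights [15],

$$d_r=\min\{N-|F|:\ \mathrm{rank}\,\mathbf B[F]\le K-r\},\qquad0\le r\le K.$$

We say that $\mathbf B$ is in *general position* if any $K$ of its rows are independent. In that case $d_r=N-K+r$ for $r\ge1$.

**Proposition 1.** *Almost surely, for all $S$ and $F$,*

$$\mathrm{rank}\,\mathbf\Phi_S[F]=\min_{F'\subseteq F}\big(|F\setminus F'|+|S|\,\mathrm{rank}\,\mathbf B[F']\big).\tag{2.1}$$

*Hence $\mathbf\Phi_T$ is injective exactly when $d_r\ge r|T|$ for all $r$. If $d_r<rJ$ for some $r$, then every decoder has success probability zero on some $\mathbf X_0$ with $J$ non-zero columns.*

*Proof.* Consider the minor on rows $I$ that uses the columns $C_j\subseteq[K]$ of block $j$. Its Laplace expansion is

$$\sum\pm\prod_{j\in S}\Big(\det\mathbf B_{I_j,C_j}\prod_{n\in I_j}\mathbf A_{nj}\Big),\tag{2.2}$$

summed over partitions $(I_j)$ of $I$ with $|I_j|=|C_j|$. Distinct partitions give distinct monomials. Thus, almost surely, the rows $I$ of $\mathbf\Phi_S$ are independent exactly when $I$ splits into $|S|$ independent sets of rows of $\mathbf B$. Equation (2.1) is now the rank formula of the matroid union theorem [16]. Taking $F=[N]$ gives the second claim.

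For the last claim, draw $\mathbf X_T$ from a Gaussian law on a fixed support of size $J$. Its conditional law given $(\mathbf A,\boldsymbol y)$ has no atoms, so the average success probability is zero. □

Let $\chi$ be a known upper bound on the ratio of the moduli of any two non-zero $K\times K$ minors of $\mathbf B$. If the subspace has a basis with rational real and imaginary parts, $\log\chi$ can be taken polynomial in its bit length. If $\mathbf B$ consists of the first $K$ columns of the DFT matrix, Vandermonde's formula shows that it is in general position and that $\chi=N^{K^2}$ is valid.

Fix $\epsilon\in(0,1]$ and $\ell\ge\log(eN+\log\chi)$, and set

$$q=\frac\epsilon4,\quad\gamma=\frac{q^2}{80},\quad\beta=\frac{14\ell}\gamma,\quad m=C_2J(\ell+\log M),\quad\Gamma=(64\chi e^{2\ell})^N.$$

The remaining parameters have two settings:

$$\text{(I)}\ \ \lambda^{-1}=qJ+C_1\ell,\ \ \nu=C_3m\ell;\qquad\text{(II)}\ \ \lambda^{-1}=m,\ \ \nu=C_3m.$$

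Here $C_1,C_2,C_3$ depend only on $\epsilon$ and are chosen sufficiently large, in that order. In both settings, $qJ+C_1\ell\le\lambda^{-1}\le m$.

The decoder maintains a set $S$, positive weights $\mathbf W=\mathrm{diag}(w_n)$ and a Hermitian $K\times K$ matrix $\mathbf\Theta$. Let $\mathbf Q$ be the orthogonal projection onto $\mathrm{range}(\mathbf W^{1/2}\mathbf\Phi_S)^\perp$, and define

$$\mathbf G=\mathbf B^H\mathbf W\mathbf B,\quad\boldsymbol u_n=\sqrt{w_n}\,\mathbf G^{-1/2}\boldsymbol b_n,\quad\mathbf\Xi=-\beta(\mathbf G^{-1/2}\mathbf\Theta\mathbf G^{-1/2}+\gamma\mathbf I).$$

Note that $\sum_n\boldsymbol u_n\boldsymbol u_n^H=\mathbf I$.

**Algorithm 1.** Start with $S=\emptyset$. While $|S|<J$ and $\boldsymbol y\notin\mathrm{range}\,\mathbf\Phi_S$, perform the following stage.

1. Set $\mathbf\Theta=0$. Set every weight to $w^0$, the largest integer power of two not exceeding $\Gamma^{-4}\,\mathrm{dist}(\boldsymbol y,\mathrm{range}\,\mathbf\Phi_S)^{-2}$.

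2. Find $\boldsymbol z$ attaining at least half the maximum of $\mathrm{Re}\,\boldsymbol z^H\mathbf W^{1/2}\boldsymbol y$ over
$$\mathcal K=\{\boldsymbol z\in\mathrm{range}\,\mathbf Q:\|\boldsymbol z\|_\infty\le2,\ \|\boldsymbol z\|_2^2\le m\}.$$
If its value is at least $qm/256$, go to Step 4.

3. Choose the first *eligible* row $n$, meaning that
$$\mathbf Q_{nn}\ge q,\quad\|\boldsymbol u_n\|_2^2\le\lambda,\quad\boldsymbol u_n^He^{\mathbf\Xi}\boldsymbol u_n\le\frac{\mathrm{Tr}\,e^{\mathbf\Xi}}\nu,\quad w_n\le\Gamma^{10N}w^0.\tag{2.3}$$
Declare failure if there is none. Draw $\zeta$ with independent standard normal real and imaginary parts, and put
$$\boldsymbol f=\frac{\mathbf W^{1/2}\mathbf Q\boldsymbol e_n}{\sqrt{2-\mathbf Q_{nn}}},\qquad o=\boldsymbol f^H\boldsymbol y+\zeta,\qquad s=2e^{-|o|^2/2}-1.$$
Add $sw_n\boldsymbol b_n\boldsymbol b_n^H$ to $\mathbf\Theta$, then double $w_n$, and return to Step 2.

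4. Set $z_n=0$ on the rows not doubled in this stage, and form $\mathbf P=[z_1\boldsymbol u_1\cdots z_N\boldsymbol u_N]$. Add to $S$ an index $j\notin S$ maximizing $\|\mathbf P\boldsymbol a_j\|_2$.

Finally, solve the linear system (1.1) on the support $S$.

We work in exact real arithmetic, with Gaussian sampling, elementary functions and Hermitian eigendecompositions available. Each stage executes Step 3 at most $k_*=\lceil11N^2\log_2\Gamma\rceil$ times. Within $\mathrm{range}\,\mathbf Q$, the set $\mathcal K$ lies between the balls of radii $1$ and $\sqrt m$, so the ellipsoid method [17] implements Step 2. The running time is therefore polynomial in $M$, $\ell$ and $\log\chi$, whatever the dynamic range of $\mathbf X_0$.

## 3. MAIN RESULTS

Theorem 3.1 is the recovery guarantee, Corollary 3.2 specializes it, and Theorem 3.3 separates it from $\ell_{2,1}$ norm minimization.

**Theorem 3.1.** *(Arbitrary subspace) For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. Fix any $\mathbf X_0$ with at most $J$ non-zero columns, and let $\ell\ge\log(eN+\log\chi)$. If*

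$$d_r\ge(1+\epsilon)\,rJ+C_\epsilon\,\ell\,\big(r+J(\ell+\log M)\big)\quad\text{for }1\le r\le K,\tag{3.1}$$

*then Algorithm 1 with setting (I) returns $\mathbf X_0$ with probability at least $1-9e^{-\ell}$. The same holds with setting (II) if*

$$d_r\ge C_\epsilon\,rJ(\ell+\log M)\quad\text{for }1\le r\le K.\tag{3.2}$$

**Corollary 3.2.** *Suppose that $eN+\log\chi\le N^\alpha$, as holds for the DFT subspace when $\alpha\ge4$. Each fixed $\mathbf X_0$ with at most $J$ non-zero columns is recovered in polynomial time, with probability at least $1-9N^{-\alpha}$, in either of the following cases.*

*(i) $\mathbf B$ is in general position and*

$$N\ge(1+\epsilon)KJ+C_{\epsilon,\alpha}(K+J\log M)\log N.\tag{3.3}$$

*(ii) $\mathbf B^H\mathbf B=\mathbf I$ and $N\ge C_\alpha\mu_{max}^2KJ\log M$.*

*Proof.* Take $\ell=\alpha\log N$. In case (i), substitute $d_r=N-K+r$ in (3.1). In case (ii), $\mathrm{rank}\,\mathbf B[F]\le K-r$ implies $\sum_{n\notin F}\|\boldsymbol b_n\|_2^2\ge r$. Hence $d_r\ge rN/(\mu_{max}^2K)$, which gives (3.2). □

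**Theorem 3.3.** *(Limit of the convex program) Let $\mathbf B$ be the first $K$ columns of the unitary DFT matrix, and let $M-J\ge16N$. There are an absolute constant $c>0$ and an $\mathbf X_0$ with $J$ non-zero columns such that, if*

$$N\le cKJ\sqrt{\log((M-J)/N)},$$

*then $\mathbf X_0$ is not an $\ell_{2,1}$ norm minimizer, with probability at least $0.9-2e^{-cN}$.*

By Proposition 1, the terms $rJ$ in (3.1) and $KJ$ in (3.3) are necessary for any decoder. For example, take the DFT subspace with $K=J\to\infty$ and $M=N^2$. Algorithm 1 then succeeds on each signal with $N/(KJ)\to1$, whereas the convex program needs $N/(KJ)\to\infty$ on some signals.

As in [1], the probability refers to a fixed signal. Our results concern noiseless observations and do not improve the noisy theorem of [1]. The proof gives $C_\epsilon=\exp(O(\epsilon^{-5}))$, so we make no claim about practical problem sizes.

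The main difficulty is that the undetected atoms contribute Gaussian entries whose unknown variances $\sigma_n^2$ may differ by exponential factors. A correlation test needs $w_n\sigma_n^2$ to be of order one on many rows without being much larger elsewhere. Weights read directly from the residual would favor entries that are small by chance. In Step 3, the added noise leaves enough uncertainty that $s$ has negative conditional mean whenever $w_n\sigma_n^2\ge1$. The third rule in (2.3) keeps $\mathbf\Theta$ from becoming very negative in any direction. Together these facts bound $\sum_nw_n\sigma_n^2$, although the decoder never learns this sum.

## 4. PROOFS

### 4.1. Preliminaries

In either setting of Theorem 3.1, a sufficiently large $C_\epsilon$ ensures that

$$d_r\ge\frac{rJ}{1-q}+\frac{2r}\lambda+\nu\qquad(1\le r\le K).\tag{4.1}$$

In particular, $\mathbf\Phi_T$ is almost surely injective and $N\ge\max(KJ,\nu)$. Since $N$ is then large, $\log_2\Gamma\le e^{2\ell}$ and $K+k_*\le e^{5\ell}$. Put

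$$\omega=J+4\ell,\qquad\Lambda=\frac6\gamma\exp\Big(\frac1{2\gamma^2q}\Big).$$

Then $q\lambda\omega\le1$ and $\omega\le5m/C_2$.

We use Gaussian concentration, combined with the Poincaré inequality, in the following form. If $Z\ge0$ is an $L$-Lipschitz function of a standard Gaussian vector, then each of the bounds

$$\sqrt{\mathbb EZ^2}-L-L\sqrt{2t}\le Z,\qquad Z\le\sqrt{\mathbb EZ^2}+L\sqrt{2t}\tag{4.2}$$

fails with probability at most $e^{-t}$.

A change of basis of the subspace preserves $d_r$, $\chi$ and $\mathbf Q$, and transforms the $\boldsymbol u_n$ and $\mathbf\Xi$ by a common unitary matrix. It therefore affects no decision of the algorithm. We choose the basis in which a $K\times K$ submatrix of largest absolute determinant is the identity. Every non-zero minor of $\mathbf B$, of any order, then equals a $K\times K$ minor up to sign, so its modulus lies in $[\chi^{-1},1]$.

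**Lemma 1.** *With probability at least $1-2e^{-\ell}$, all non-zero singular values of all $\mathbf\Phi_S[F]$ with $S\subseteq T$ lie in $[\Gamma^{-1},\Gamma]$. The same holds deterministically for all $\mathbf B[F]$.*

*Proof.* For a standard normal $g$ and complex $a\ne0$ and $b$, we have $\mathbb E|ag+b|^{-1/2}\le2|a|^{-1/2}$. A minor (2.2) that is not identically zero is a homogeneous multi-affine polynomial with a coefficient of modulus at least $\chi^{-J}$. Integrating successively over the variables of that monomial gives $\mathbb E|\det|^{-1/2}\le2^N\chi^{J/2}$.

There are at most $4^N$ minors. Thus, except with probability $e^{-\ell}$, all non-zero minors have modulus at least $(64\chi)^{-N}e^{-2\ell}$. Also $\mathbb E\|\mathbf\Phi_T\|_F^2\le N^2$, so $\|\mathbf\Phi_T\|\le e^{2\ell}$ except with probability $e^{-\ell}$. Both bounds hold for $\mathbf B$ as well. Finally, the product of the non-zero singular values of a rank-$k$ matrix dominates the modulus of each $k\times k$ minor. □

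### 4.2. The Reweighting Process

Fix $S\subsetneq T$ and let $R=T\setminus S$. The vector $\boldsymbol\xi=\mathbf\Phi_R\mathrm{vec}(\mathbf X_R)$ is independent of $\mathbf A_S$. Its entries are independent centered Gaussian vectors in $\mathbb C\cong\mathbb R^2$, with

$$\mathbb E|\xi_n|^2=\sigma_n^2:=\|\mathbf X_R^H\boldsymbol b_n\|_2^2.$$

Call a power of two $w^0$ *admissible* if $\Gamma^{-7}\le w^0\|\mathbf X_R\|_F^2\le\Gamma^{-2}$. There are at most $e^{3\ell}$ admissible values. On the event of Lemma 1, the distance in Step 1 is within a factor $\Gamma$ of $\|\mathbf X_R\|_F$. Step 1 then selects an admissible value, and $w^0\|\boldsymbol\xi\|_2^2\le1$.

In this subsection, fix a deterministic admissible $w^0$ and repeat Step 3, ignoring Step 2. A subscript $k$ refers to the $k$-th repetition or the state after it. Let $\mathcal F_k$ be generated by $\mathbf A_S,o_1,\dots,o_k$, and define

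$$V=\sum_nw_n\sigma_n^2,\qquad U=\sum_n\min(w_n\sigma_n^2,1),\qquad L_k=\sum_{i\le k}|\boldsymbol f_i^H\boldsymbol y|^2.$$

Let $t_k$ be the value of $w_n\sigma_n^2$ on the $k$-th selected row before it is doubled. The second rule in (2.3) means $w_n\boldsymbol b_n\boldsymbol b_n^H\preceq\lambda\mathbf G$. Hence

$$V_0\le1,\qquad V_k=V_{k-1}+t_k,\qquad t_k\le\lambda V_{k-1}.$$

Put $\mathbf\Omega=\mathbf W^{1/2}\mathbf Q\mathbf W^{1/2}$. If the columns of $\mathbf O$ form a basis of $(\mathrm{range}\,\mathbf\Phi_S)^\perp$, then $\mathbf\Omega=\mathbf O(\mathbf O^H\mathbf W^{-1}\mathbf O)^{-1}\mathbf O^H$. The Sherman–Morrison formula gives $\mathbf\Omega_k=\mathbf\Omega_{k-1}+\boldsymbol f_k\boldsymbol f_k^H$. Also $\boldsymbol f_k^H\mathbf\Phi_S=0$, so

$$\sum_{i\le k}\boldsymbol f_i\boldsymbol f_i^H\preceq\mathbf W_k,\qquad\boldsymbol f_i^H\boldsymbol y=\boldsymbol f_i^H\boldsymbol\xi.\tag{4.3}$$

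Both $\mathbf\Omega$ and $\mathbf G$ increase. Every row that has been doubled therefore satisfies, at all later times,

$$\mathbf Q_{nn}\ge q/2,\qquad\|\boldsymbol u_n\|_2^2\le2\lambda,\qquad w_n\sigma_n^2\le2\lambda V.\tag{4.4}$$

Let $\tau\le k_*$ be the first time at which one of the following occurs:

- (a) $U\ge m$;
- (b) $V>\Lambda m$;
- (c) $\mathbf\Theta\not\succeq-2\gamma\mathbf G$;
- (d) no row is eligible.

This is a stopping time for $(\mathcal F_k)$. Up to and including time $\tau$,

$$U\le2m,\qquad V\le2\Lambda m,\qquad\max_nw_n\sigma_n^2\le4\lambda\Lambda m.\tag{4.5}$$

We will exclude (d), (c) and (b), and then show that (a) makes the test in Step 2 succeed.

**Lemma 2.** *On the events of Proposition 1 and Lemma 1, (d) does not occur at time $\tau$.*

*Proof.* One of the $N+1$ intervals $(\Gamma^{10i}w^0,\Gamma^{10(i+1)}w^0]$, $0\le i\le N$, contains no weight. Let $F$ be the set of rows whose weights lie above it. All rows outside $F$ satisfy the last rule in (2.3).

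If $\mathbf B[F]$ had rank $K$, then $V\ge\Gamma^8w^0\|\mathbf X_R\|_F^2\ge\Gamma>\nu\ge2\Lambda m$, contrary to (4.5). So its rank is less than $K$. Take a minimizer $F'$ in (2.1), and put $\rho=|F\setminus F'|$ and $r=K-\mathrm{rank}\,\mathbf B[F']\ge1$. Then $N-|F|\ge d_r-\rho$.

Let $\mathbf H$ be $\mathbf B$ or $\mathbf\Phi_S$. The space $\mathbf W^{1/2}\mathbf H(\ker\mathbf H[F])^\perp$ has dimension $\mathrm{rank}\,\mathbf H[F]$. By Lemma 1 and the gap in the weights, its unit vectors have squared norm at most $\Gamma^{-6}\le1/N$ outside $F$. Extend an orthonormal basis of this space to one of $\mathrm{range}(\mathbf W^{1/2}\mathbf H)$. It follows that the diagonal entries outside $F$ of the projection onto this range sum to at most $\mathrm{rank}\,\mathbf H-\mathrm{rank}\,\mathbf H[F]+1$. Thus

$$\sum_{n\notin F}(1-\mathbf Q_{nn})\le|S|r-\rho+1\le Jr-\rho,\qquad\sum_{n\notin F}\|\boldsymbol u_n\|_2^2\le2r.$$

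Outside $F$, at most $Jr/(1-q)-\rho$ rows violate the first rule, and at most $2r/\lambda$ violate the second. Fewer than $\nu$ violate the third, because $\sum_n\boldsymbol u_n\boldsymbol u_n^H=\mathbf I$. By (4.1), an eligible row remains. □

**Lemma 3.** *Conditionally on $\mathbf A$, with probability at least $1-e^{-2\ell}$, we have $\mathbf\Theta_k\succeq-2\gamma\mathbf G_k$ for every $k$ with $L_k\le2\gamma\nu$.*

*Proof.* Let $\Psi=\mathrm{Tr}\,e^{\mathbf\Xi}$. Consider one step, and write $\boldsymbol u=\boldsymbol u_n$, $c=-\beta(s+\gamma)$ and $\mathbf T=(\mathbf I+\boldsymbol u\boldsymbol u^H)^{-1/2}$. The new $\mathbf\Xi$ is unitarily similar to $\mathbf T\mathbf Z\mathbf T$, where $\mathbf Z=\mathbf\Xi+c\boldsymbol u\boldsymbol u^H$.

For a unit vector $\boldsymbol v$, apply Jensen's inequality to the spectral measure of $\mathbf Z$ at $\mathbf T\boldsymbol v$, completed by an atom at zero. This gives

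$$e^{\boldsymbol v^H\mathbf T\mathbf Z\mathbf T\boldsymbol v}\le\boldsymbol v^H\mathbf Te^{\mathbf Z}\mathbf T\boldsymbol v+1-\|\mathbf T\boldsymbol v\|_2^2.$$

Summing over an eigenbasis of $\mathbf T\mathbf Z\mathbf T$ gives $\Psi_{\rm new}\le\mathrm{Tr}\,e^{\mathbf Z}+1$. For large $C_1$ we have $4\beta\lambda\le\gamma$, and $|c|\le2\beta$ always. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ then give

$$\Psi_{\rm new}\le\Psi+(c+\beta\gamma)\,\boldsymbol u^He^{\mathbf\Xi}\boldsymbol u+1.$$

A Gaussian integral yields

$$\mathbb E_\zeta s=e^{-|\boldsymbol f^H\boldsymbol y|^2/4}-1\ge-|\boldsymbol f^H\boldsymbol y|^2/4.\tag{4.6}$$

By the third rule in (2.3), $\mathbb E_\zeta\Psi_{\rm new}\le\Psi\exp(\beta|\boldsymbol f^H\boldsymbol y|^2/(4\nu))+1$. Hence $(\Psi_k+k_*-k)e^{-\beta L_k/(4\nu)}$ is a non-negative supermartingale with initial value at most $e^{5\ell}$.

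With probability at least $1-e^{-2\ell}$, it never exceeds $e^{7\ell}=e^{\beta\gamma/2}$. On this event, $L_k\le2\gamma\nu$ implies $\Psi_k\le e^{\beta\gamma}$. Thus $\mathbf\Xi_k\preceq\beta\gamma\mathbf I$, which is the claim. □

The next three lemmas use the conditional law of $\boldsymbol\xi$. Identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $\boldsymbol\xi=\mathbf H\boldsymbol g$, where $\boldsymbol g$ is standard Gaussian and $\mathbf H$ is block diagonal with $2\times2$ blocks. Each $\boldsymbol f_i$ is $\mathcal F_{i-1}$-measurable, so the likelihood is proportional to $\exp(-\frac12\sum_i|o_i-\boldsymbol f_i^H\boldsymbol\xi|^2)$. Given $\mathcal F_k$, Bayes' formula and (4.3) give

$$\boldsymbol g\sim\mathcal N\big(\boldsymbol\mu_k,(\mathbf I+\mathbf\Pi_k)^{-1}\big),\qquad\mathbf\Pi_k=\mathbf H^T\Big(\sum_{i\le k}\boldsymbol f_i\boldsymbol f_i^H\Big)\mathbf H\preceq\mathbf H^T\mathbf W_k\mathbf H.\tag{4.7}$$

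The conditional covariance of $\mathbf W^{1/2}\boldsymbol\xi$ thus dominates the block diagonal matrix

$$\mathbf C=\mathbf W^{1/2}\mathbf H(\mathbf I+\mathbf H^T\mathbf W\mathbf H)^{-1}\mathbf H^T\mathbf W^{1/2}.$$

Its block $\mathbf C_n$ has eigenvalues $\theta/(1+\theta)$ and $\theta'/(1+\theta')$, where $\theta,\theta'\ge0$ and $\theta+\theta'=w_n\sigma_n^2$. Therefore

$$\mathbf C\preceq\mathbf I,\qquad\mathrm{Tr}\,\mathbf C_n\ge\tfrac12\min(w_n\sigma_n^2,1).\tag{4.8}$$

These statements also hold at the bounded stopping time $\tau$.

**Lemma 4.** *With probability at least $1-2e^{-\omega}$, $L_\tau\le2\gamma\nu$.*

*Proof.* In setting (I), put $\eta_n=|\xi_n|^2/\sigma_n^2$, with $\eta_n=0$ if $\sigma_n=0$. By convexity $\mathbb Ee^{\eta_n/4}\le\sqrt2$, so

$$\mathbb E\exp\Big(\tfrac14\sum_n(\eta_n-4\ell)_+\Big)\le(1+\sqrt2e^{-\ell})^N\le e.$$

Thus $\sum_n(\eta_n-4\ell)_+\le8\omega$ except with probability $e^{-\omega}$. By (4.3) and (4.5),

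$$L_\tau\le\sum_nw_n\sigma_n^2\eta_n\le8\Lambda m\ell+32\lambda\omega\Lambda m\le2\gamma\nu$$

for large $C_3$.

In setting (II), (4.5) gives $\mathrm{Tr}\,\mathbf\Pi_\tau\le2\Lambda m$ and $\|\mathbf\Pi_\tau\|\le4\Lambda$. The martingale $\boldsymbol\mu_k$ has conditionally Gaussian increments. Their covariances sum to $\mathbf\Sigma_k=\mathbf I-(\mathbf I+\mathbf\Pi_k)^{-1}$, which is dominated by both $\mathbf I$ and $\mathbf\Pi_k$.

Following the method of mixtures [18], average the martingale $\exp(\boldsymbol v^T\boldsymbol\mu_k-\frac12\boldsymbol v^T\mathbf\Sigma_k\boldsymbol v)$ over a standard Gaussian $\boldsymbol v$. The result has mean one and equals

$$\det(\mathbf I+\mathbf\Sigma_k)^{-1/2}e^{\boldsymbol\mu_k^T(\mathbf I+\mathbf\Sigma_k)^{-1}\boldsymbol\mu_k/2}\ge e^{\|\boldsymbol\mu_k\|_2^2/4-\mathrm{Tr}\,\mathbf\Pi_k/2}.$$

So $\|\boldsymbol\mu_\tau\|_2^2\le4\Lambda m+4\omega$ except with probability $e^{-\omega}$. The vector $\mathbf\Pi_\tau^{1/2}(\boldsymbol g-\boldsymbol\mu_\tau)$ has conditional covariance $\mathbf\Sigma_\tau$. By (4.2), its norm is at most $\sqrt{2\Lambda m}+\sqrt{2\omega}$ except with probability $e^{-\omega}$. Hence $L_\tau=\|\mathbf\Pi_\tau^{1/2}\boldsymbol g\|_2^2=O(\Lambda^2m)$, which suffices for large $C_3$. □

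**Lemma 5.** *The probability that (b) occurs at time $\tau$ while (c) does not is at most $e^{-\omega}$.*

*Proof.* Suppose that $t_k\ge1$. By (4.8), the covariance of $\boldsymbol f_k^H\boldsymbol\xi$ given $\mathcal F_{k-1}$ has trace at least $\mathbf Q_{nn}^2\mathrm{Tr}\,\mathbf C_n/2\ge q^2/4$. A Gaussian vector $\boldsymbol v$ with covariance $\mathbf\Sigma$ and any mean satisfies $\mathbb Ee^{-\|\boldsymbol v\|_2^2/4}\le\det(\mathbf I+\mathbf\Sigma/2)^{-1/2}$. So (4.6) gives

$$\mathbb E[s_k\mid\mathcal F_{k-1}]\le(1+q^2/8)^{-1/2}-1\le-4\gamma.\tag{4.9}$$

Define

$$Y_k=6m+\sum_{i\le k,\ t_i\ge1}(s_i+3\gamma)t_i.$$

Let $k\le\tau$ be a time at which (c) does not occur. Pairing $\mathbf\Theta_k\succeq-2\gamma\mathbf G_k$ with $\mathbf X_R\mathbf X_R^H$ gives

$$\sum_{i\le k}(s_i+3\gamma)t_i\ge\gamma V_k-3\gamma.$$

The values $t_i$ on a single row form a geometric progression with ratio two. Those below one therefore sum, over all rows, to at most $2U_k\le4m$. They contribute at most $5m$ to the left side, so $Y_k\ge\gamma V_k$.

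For $1\le k\le\tau$, it follows that $x=t_k/Y_{k-1}\le\lambda/\gamma\le1$, and in particular $Y_k\ge0$. Put $a=2\gamma^2/\lambda$. If $t_k\ge1$, Hoeffding's lemma and (4.9) give

$$\mathbb E[(Y_k/Y_{k-1})^a\mid\mathcal F_{k-1}]\le\mathbb E[e^{ax(s_k+3\gamma)}\mid\mathcal F_{k-1}]\le e^{-ax\gamma+a^2x^2/2}\le1.$$

If $t_k<1$, then $Y_k=Y_{k-1}$. Thus $Y_{k\wedge\tau}^a$ is a supermartingale. The event in the lemma forces $Y_\tau>\gamma\Lambda m$, which has probability at most $(6/(\gamma\Lambda))^a=e^{-1/(q\lambda)}\le e^{-\omega}$. □

**Lemma 6.** *The probability that (a) occurs at time $\tau$ while the test in Step 2 fails at that time is at most $e^{-\omega}$.*

*Proof.* Condition on $\mathcal F_\tau$, assume (a), and work in $\mathbb R^{2N}$. Rows never doubled contribute at most $V_0\le1$ to $U$. Hence (4.4) and (4.8) give $\mathrm{Tr}(\mathbf C\mathbf Q)\ge q(m-1)/4\ge qm/8$.

Let $\mathcal K_0=\mathrm{range}\,\mathbf Q\cap[-1,1]^{2N}$, and define the even convex function

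$$\varphi(\boldsymbol x)=\max_{\boldsymbol z\in\mathcal K_0}\big(2\langle\boldsymbol z,\boldsymbol x\rangle-\|\boldsymbol z\|_2^2\big).$$

The maximizer $\boldsymbol z=\boldsymbol z(\boldsymbol x)$ is the projection of $\boldsymbol x$ onto $\mathcal K_0$. Since $0\in\mathcal K_0$,

$$\|\boldsymbol z\|_2^2\le\langle\boldsymbol z,\boldsymbol x\rangle\le\varphi(\boldsymbol x)\le2\langle\boldsymbol z,\boldsymbol x\rangle.\tag{4.10}$$

As $\nabla\varphi=2\boldsymbol z$, the function $\sqrt\varphi$ is 1-Lipschitz.

We now use a degrees-of-freedom computation in the spirit of [19]. Almost everywhere, the Jacobian of $\boldsymbol z$ is the projection onto the vectors of $\mathrm{range}\,\mathbf Q$ that vanish wherever $|z_i|=1$. It differs from $\mathbf Q$ by a projection of rank at most $\|\boldsymbol z\|_2^2$. For $\boldsymbol x\sim\mathcal N(0,\mathbf C)$, Gaussian integration by parts and $\mathbf C\preceq\mathbf I$ give

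$$\mathbb E\langle\boldsymbol z,\boldsymbol x\rangle\ge\mathrm{Tr}(\mathbf C\mathbf Q)-\mathbb E\|\boldsymbol z\|_2^2.$$

For singular $\mathbf C$, this follows by continuity. By (4.10), $\mathbb E\varphi(\boldsymbol x)\ge qm/16$. For large $C_2$, (4.2) then gives $\Pr(\varphi(\boldsymbol x)\le qm/64)\le e^{-\omega}$.

Conditionally, $\mathbf W^{1/2}\boldsymbol\xi$ is distributed as $\boldsymbol x$ plus an independent vector. By Anderson's inequality, translating a symmetric convex set cannot increase its centered Gaussian measure. So $\varphi(\mathbf W^{1/2}\boldsymbol\xi)>qm/64$ except with probability $e^{-\omega}$.

On this event, the maximizer has $\langle\boldsymbol z,\mathbf W^{1/2}\boldsymbol\xi\rangle>qm/128$. Scale it down until equality holds. By (4.10), the scaled vector belongs to $\mathcal K$. Since $\mathbf Q\mathbf W^{1/2}\boldsymbol y=\mathbf Q\mathbf W^{1/2}\boldsymbol\xi$, the test succeeds. □

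### 4.3. Proof of Theorem 3.1

Consider the auxiliary run in which Step 4 maximizes only over $j\in T\setminus S$. This run is independent of the atoms outside $T$. Since $\mathbf\Phi_T$ is injective, $\boldsymbol y\notin\mathrm{range}\,\mathbf\Phi_S$ until $S=T$.

**Every stage reaches Step 4.** Give each stage its own independent sequence of variables $\zeta$. In the process of Section 4.2 for a set $S$, use the sequence of stage $|S|+1$. Apply Lemmas 4–6 to all of the at most $2^Je^{3\ell}$ pairs $(S,w^0)$. Their total failure probability is at most $4e^{-\ell}$.

Apply Lemma 3 only to the at most $J$ stages actually visited, conditioning on $\mathbf A$ and the earlier stages. This adds at most $e^{-\ell}$, and Lemma 1 adds $2e^{-\ell}$.

Outside these failure events, Lemma 2 excludes (d), Lemmas 3 and 4 exclude (c), and Lemma 5 excludes (b). So (a) occurs, and by Lemma 6 the stage reaches Step 4 no later than time $\tau$. In particular, $V\le2\Lambda m$ in Step 4.

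**Some correct atom has a large score.** Zeroing entries of $\boldsymbol z$ in Step 4 changes $\boldsymbol z^H\mathbf W^{1/2}\boldsymbol\xi$ by at most $\sqrt{mw^0}\|\boldsymbol\xi\|_2\le\sqrt m$. For large $C_2$, we obtain

$$\mathrm{Re}\,\mathrm{Tr}\big(\mathbf X_R^H\mathbf G^{1/2}\mathbf P\mathbf A_R\big)=\mathrm{Re}\,\boldsymbol z^H\mathbf W^{1/2}\boldsymbol\xi\ge qm/512.\tag{4.11}$$

Moreover $\|\mathbf P\|\le2$, and (4.4) gives $\phi:=\|\mathbf P\|_F^2\le2\lambda m$.

For fixed $S$, condition on $\mathbf A_S$, $\boldsymbol\xi$ and the variables $\zeta$. These determine $\mathbf P$, $\mathbf G$ and the middle expression in (4.11). The rows of $\mathbf A_R$ remain independent Gaussian vectors, and their covariances are projections of rank at least $|R|-2$.

Let $\bar{\mathbf A}$ be the conditional mean of $\mathbf A_R$. Then (4.11) also holds with $\bar{\mathbf A}$ in place of $\mathbf A_R$. Since $\|\mathbf G^{1/2}\mathbf X_R\|_F^2=V$, the Cauchy–Schwarz inequality gives

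$$\|\mathbf P\bar{\mathbf A}\|_F^2\ge\kappa m,\qquad\kappa=\frac{q^2}{2\cdot512^2\Lambda}.$$

Choose $C_1$ so that $8\lambda\le\kappa$. The conditional mean of $\|\mathbf P\mathbf A_R\|_F^2$ is then at least

$$\kappa m+(|R|-2)\phi\ge|R|\phi+\kappa m/2.$$

Also $|R|\phi\le2m/q$. Put $\kappa'=\sqrt{2/q+\kappa/2}-\sqrt{2/q}$. By (4.2), except with conditional probability $e^{-\omega}$,

$$\|\mathbf P\mathbf A_R\|_F\ge\sqrt{|R|\phi}+\kappa'\sqrt m-2-2\sqrt{2\omega}\ge\sqrt{|R|\phi}+\tfrac12\kappa'\sqrt m$$

for large $C_2$. A union bound over $S$ adds at most $e^{-\ell}$ to the failure probability. Increasing $C_2$ if needed, we conclude that at every stage

$$\max_{j\in R}\|\mathbf P\boldsymbol a_j\|_2\ge\sqrt\phi+\tfrac12\kappa'\sqrt{m/J}>\sqrt\phi+2\sqrt{2(\log M+2\ell)}.\tag{4.12}$$

**No incorrect atom has a larger score.** For $j\notin T$, the atom $\boldsymbol a_j$ is independent of the auxiliary run, and $\mathbb E[\|\mathbf P\boldsymbol a_j\|_2^2\mid\mathbf P]=\phi$. By (4.2), its score exceeds the right side of (4.12) with probability at most $e^{-2\ell}/M$. Summing over atoms and stages adds at most $e^{-\ell}$.

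Thus, with probability at least $1-9e^{-\ell}$, Algorithm 1 coincides with the auxiliary run and ends with $S=T$. Injectivity of $\mathbf\Phi_T$ gives the output $\mathbf X_0$. All constraints on $C_1,C_2,C_3$ are polynomial in $\Lambda$ and $1/\epsilon$, so $C_\epsilon=\exp(O(\epsilon^{-5}))$. □

### 4.4. Proof of Theorem 3.3

Let $k=\lceil K/2\rceil$, and let $\tilde{\boldsymbol h}\in\mathbb R^K$ list the coefficients of $(1+t+\dots+t^{k-1})^2$. The Cauchy–Schwarz inequality gives $\|\tilde{\boldsymbol h}\|_2^2\ge k^3/2$, and Parseval's identity gives $\|\mathbf B\tilde{\boldsymbol h}\|_1=k\sqrt N$. Hence $\boldsymbol h=\tilde{\boldsymbol h}/\|\tilde{\boldsymbol h}\|_2$ satisfies $\|\mathbf B\boldsymbol h\|_1\le2\sqrt{N/K}$. Set $\boldsymbol x_j=\boldsymbol h$ on a set $T$ of size $J$, and put $M'=M-J$.

If $\mathbf X_0$ is a minimizer, the optimality conditions provide $\boldsymbol p\in\mathbb C^N$ such that $\mathbf B^H\mathrm{diag}(\boldsymbol p)\boldsymbol a_j$ equals $\boldsymbol h$ on $T$ and has norm at most one elsewhere. Put $v_n=\overline{(\mathbf B\boldsymbol h)_n}\,p_n$. Then $\boldsymbol a_j^T\boldsymbol v=1$ on $T$, and $|\boldsymbol a_j^T\boldsymbol v|\le1$ elsewhere.

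We use two known properties of $\mathbf A_{T^C}$, which hold together with probability at least $1-2e^{-cN}$ [20, Chapters 9 and 11]. First, its smallest singular value is at least $\sqrt{M'}/2$. Second, by the quotient property,

$$\max_{j\notin T}|\boldsymbol a_j^T\boldsymbol x|\ge c'\sqrt{\log(M'/N)}\,\|\boldsymbol x\|_2\quad\text{for all }\boldsymbol x\in\mathbb C^N,$$

where $c'>0$ is absolute. The first property gives

$$\frac{M'K}{4N}\|\boldsymbol p\|_2^2\le\|\mathbf B^H\mathrm{diag}(\boldsymbol p)\mathbf A_{T^C}\|_F^2\le M',$$

so $\|\boldsymbol p\|_2\le2\sqrt{N/K}$. The second gives $\|\boldsymbol v\|_2\le1/(c'\sqrt{\log(M'/N)})$.

Let $\boldsymbol g=J^{-1/2}\sum_{j\in T}\boldsymbol a_j$. By Markov's inequality, $\sum_ng_n^2|(\mathbf B\boldsymbol h)_n|\le20\sqrt{N/K}$ with probability at least $0.9$. On these events,

$$J=|\boldsymbol g^T\boldsymbol v|^2\le\Big(\sum_ng_n^2|(\mathbf B\boldsymbol h)_n|\Big)\|\boldsymbol v\|_2\|\boldsymbol p\|_2\le\frac{40N}{c'K\sqrt{\log(M'/N)}}.$$

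This contradicts the hypothesis when $c<c'/40$. □

## 5. CONCLUSION

For subspaces in general position with polynomial bit complexity, noiseless sparse recovery and non-stationary blind demodulation can be carried out in polynomial time from $(1+\epsilon)KJ+O_\epsilon((K+J\log M)\log N)$ samples. Neither the subspace nor the waveforms need to be incoherent, and $\ell_{2,1}$ norm minimization cannot match this rate. For arbitrary subspaces, the generalized Hamming weights govern both identifiability and our sufficient condition. We leave open whether $C_\epsilon$ can be made polynomial in $1/\epsilon$, and how much noise can be tolerated at this sample size.
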